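# Weighted Rips Filtrations are Exact for the Kernel Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence diagram of the Gaussian kernel distance, and hence of a kernel density estimate, can be estimated with a weighted Vietoris–Rips filtration. The known guarantee is a factor of about 16. We ask what this filtration converges to as its vertices become dense, and show that the limit is exactly the diagram of the kernel distance on the sampled domain. On an $\varepsilon$-dense sample the error is $O(\varepsilon^2)$, with a constant independent of dimension and bandwidth. With Euclidean edge lengths this holds for every measure on a compact convex domain. With kernel edge lengths it holds if the density estimate stays below $1/5$ of the height of the kernel, and it can fail above $1/4$. Underlying this is a sharp threshold: weighted Rips filtrations of convex sets in $\mathbb R^d$ are exact for all $c$-semiconvex squared weights if and only if $c\le (d+1)/2d$. The Gaussian kernel has $c=2e^{-3/2}<1/2$.

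## 1 Introduction

Distance functions expose the topology of a point cloud, but a few outliers can ruin them. Two robust replacements are the distance to a measure [8] and the kernel distance of Phillips, Wang, and Zheng [19], whose sublevel sets are the superlevel sets of a kernel density estimate. Both have sublevel sets that are hard to compute. So one evaluates the function at the data points, uses the values as weights, and builds a weighted Rips filtration [6].

The usual analysis loses a constant factor twice. The function is replaced by a power distance, and then a Čech complex is replaced by a Rips complex. Neither estimate tends to 1 as data are added. For the kernel distance the resulting factor is $2\sqrt{71}$ [19, Corollary 4.1]. A filtration with one well-placed vertex already meets this guarantee [19, Theorems 3.2 and 3.3], so it cannot certify a loop or a second cluster.

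We ask what the filtration actually computes. Its diagram turns out to have no limiting error, even though the power distance does not converge to the kernel distance.

### 1.1 Kernels, Kernel Distance, and Weighted Rips Complexes

We use the Gaussian kernel $K(p,x)=\sigma^2\exp(-\|p-x\|^2/2\sigma^2)$. For probability measures $\mu,\nu$ on $\mathbb R^d$, let $\mathrm{KDE}_\mu(x)=\int K(p,x)\,d\mu(p)$ and $\kappa(\mu,\nu)=\iint K\,d\mu\,d\nu$. The *kernel distance* is given by $D_K(\mu,\nu)^2=\kappa(\mu,\mu)+\kappa(\nu,\nu)-2\kappa(\mu,\nu)$. Treating a point as a Dirac mass,
$$d^K_\mu(x)^2:=D_K(\mu,x)^2=c_\mu^2-2\,\mathrm{KDE}_\mu(x),\qquad c_\mu^2=\kappa(\mu,\mu)+\sigma^2 .$$
The *peak* of $\mu$ is $m_\mu=\sigma^{-2}\max\mathrm{KDE}_\mu\in(0,1]$. It is small unless much of the mass lies within a few bandwidths of one point.

Let $g$ be a squared weight, such as $g=(d^K_\mu)^2$. At level $a$, a point $p$ with $g(p)\le a$ has radius $r_p=\sqrt{a-g(p)}$. The *weighted Rips complex* $\mathcal R_a(P,g)$ is the clique complex on these points of $P$, with edges $pq$ given by one of three rules.

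- **(R1)** $\|p-q\|\le r_p+r_q$.
- **(R2)** $D_K(p,q)\le r_p+r_q$. That is, the $D_K$-balls meet in the reproducing kernel Hilbert space.
- **(R3)** The $D_K$-balls of radii $r_p$ and $r_q$ about $p$ and $q$ meet in $\mathbb R^d$.

Rules (R2) and (R3) are the two readings of the construction in [19]. Analyzing (R1) and tightening the bounds were posed as open problems in the 2014 talk on that paper.

We write $\mathrm{Dgm}$ for the persistence diagram over a field, indexed by the squared level $a$, and $d_B$ for the bottleneck distance. When $g=(d^K_\mu)^2$ we set all persistence modules to zero for $a\ge c_\mu^2$, a level that $g$ never reaches. We use the stability theorem: $\eta$-interleaved q-tame modules have diagrams within $d_B$-distance $\eta$ [9].

### 1.2 Topological Estimates from Weighted Points: A Review

Buchet *et al.* [6] introduced the weighted Rips filtration and proved constant-factor bounds for the distance to a measure. They and Anai *et al.* [1] showed that moving the vertex set by $\varepsilon$ moves the diagram by $O(\varepsilon)$. This gives a limit diagram but does not identify it. Boissonnat and Dutta [4] reduce the dimension of kernel-weighted filtrations. Carlsson and Carlsson [7] approximate density estimates using alpha complexes on new landmarks.

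For Lipschitz functions, Chazal *et al.* [10] estimate sublevel persistence from nested pairs of Rips complexes, and Oudot and Waas [18] treat a single function-Rips filtration. These methods apply in more general spaces than ours. They require a small scale parameter, and their error bounds are of first order in it. A weighted Rips filtration has no such parameter, and its edges stay long however dense the sample is.

Our proof draws on the reconstruction of a fixed space by Rips complexes [12, 15, 2, 14]. We borrow the removal of simplices with contractible links [2, 5], and the principle that a Rips filtration can change only at configurations that cannot be loosened (see [16]). Our main counterexample uses Katz's regular simplex argument [13]. The new step is to cap the radii and then lower the cap, so that only a *largest* ball ever has to move.

### 1.3 Our Results

For $c\ge0$, call $g$ *$c$-semiconvex* if $g(x)+c\|x\|^2$ is convex. Let $J_d=(d+1)/2d$.

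**Theorem 1.1** (Threshold). *Let $X\subset\mathbb R^d$ be compact and convex, and let $g:X\to\mathbb R$ be Lipschitz and $c$-semiconvex. If $c\le J_d$, then under (R1)*
$$\mathrm{Dgm}(\mathcal R(X,g))=\mathrm{Dgm}(g).$$
*For every $d$ and every $c>J_d$, this fails for some such $X$ and $g$.*

**Theorem 1.2** (Kernel distance). *Let $\mu$ be supported in a compact set $X\subset\mathbb R^d$. Suppose $X$ is convex, or is a smooth closed submanifold of positive dimension with reach at least $100\sigma\sqrt{m_\mu}$. Let $g=(d^K_\mu)^2$. Use (R1), or assume $m_\mu\le1/5$ and use (R2) or (R3). Then $\mathrm{Dgm}(\mathcal R(X,g))=\mathrm{Dgm}(g|_X)$, and every finite $P\subset X$ within Hausdorff distance $\varepsilon$ of $X$ satisfies*
$$d_B\big(\mathrm{Dgm}(\mathcal R(P,g)),\ \mathrm{Dgm}(g|_X)\big)\le C\varepsilon^2$$
*for an absolute constant $C$. If $X$ is convex, then $\mathrm{Dgm}(g|_X)$ is the diagram of $g$ on all of $\mathbb R^d$.*

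When $m_\mu\le 1/5$ we have $g\ge3\sigma^2/5$. So for convex $X$, the bound $\ln(2\sqrt{71})$ on the logarithmic scale of [19] can be replaced by $C\varepsilon^2/\sigma^2$. We have not optimized $C$.

The experiments in [19] include uniform background noise in a square. Such noise makes the data dense in a convex set, and so it makes the algorithm consistent (Corollary 4.2).

Section 5 shows that the order $\varepsilon^2$ is optimal, and that under (R2) the constant $1/5$ cannot be raised above $1/4$. It also shows that exactness fails for the distance to a measure.

## 2 Kernel Distance is Semiconvex

Rescaling $\mathbb R^d$ and $\sigma$ together multiplies $g$ and $\varepsilon^2$ by the same factor. So we fix $\sigma=1$ from now on, and write $f=\mathrm{KDE}_\mu$ and $m=m_\mu$. In this section $g=c_\mu^2-2f$.

### 2.1 Derivative Bounds for $d^K_\mu$

**Lemma 2.1.** *For every unit vector $v$,*
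$$|\partial_vf|\le e^{-1/2}m,\qquad -1\le\partial_v^2f\le \min\{2e^{-3/2},\,4e^{-3/2}m\}.$$
*Hence $g$ is $G_0$-Lipschitz with $G_0=2e^{-1/2}m$, and $c$-semiconvex with $c=\min\{0.447,\,0.893\,m\}$.*

*Proof.* With $y=\langle p-x,v\rangle$ we have $\partial_vf=\int yK\,d\mu$ and $\partial_v^2f=\int(y^2-1)K\,d\mu\ge-1$.

From $y\le e^{y-1}$ we get $ye^{-y^2/2}\le e^{-1/2}e^{-(y-1)^2/2}$. So $\partial_vf(x)\le e^{-1/2}f(x+v)$, and likewise for $-v$.

The function $\ln(y^2-1)$ is concave for $y>1$, and its tangent at $\sqrt3$ gives $y^2-1\le2e^{\sqrt3|y|-3}$ for all $y$. Thus
$$(y^2-1)e^{-y^2/2}\le2e^{-3/2}e^{-(|y|-\sqrt3)^2/2}.$$
So $\partial_v^2f(x)$ is at most $2e^{-3/2}$, and also at most $2e^{-3/2}\big(f(x+\sqrt3v)+f(x-\sqrt3v)\big)$. ∎

The lower bound on $\partial_v^2 f$ is the semiconcavity proved in [19]. Exactness comes from the upper bound.

### 2.2 Sampling Property for $d^K_\mu$

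Call a finite $P\subset X$ an *$\varepsilon$-cover* of $(X,g)$ if every $x\in X$ has some $p\in P$ with
$$\|p-x\|\le\varepsilon\quad\text{and}\quad g(p)\le g(x)+\varepsilon^2 .$$
Such covers exist for any continuous function on a compact set. To get one, cover $X$ by finitely many closed sets of diameter at most $\varepsilon$ and take a minimizer in each.

**Lemma 2.2.** *A set $P$ as in Theorem 1.2 is a $4\varepsilon$-cover of $(X,g)$.*

*Proof.* Fix $x\in X$. By Lemma 2.1,
$$g(p)\le g(x)-2\langle\nabla f(x),p-x\rangle+\|p-x\|^2 .$$

Suppose $X$ is convex. If $\|\nabla f(x)\|\le\varepsilon$, the nearest sample point has $g(p)\le g(x)+3\varepsilon^2$. Otherwise let $v$ be the unit vector along $\nabla f(x)$. The point $x+\nabla f(x)/f(x)$ is a weighted mean of the support of $\mu$, so it lies in $X$. Since $f\le1$, so does $x+\varepsilon v$. A sample point within $\varepsilon$ of $x+\varepsilon v$ has $\langle v,p-x\rangle\ge0$ and $\|p-x\|\le2\varepsilon$, which suffices.

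Suppose $X$ is a submanifold, and put $\varrho=100\sqrt m$. If $\varepsilon>\varrho/2$, then $g$ varies by at most $2m<\varepsilon^2$, and the nearest sample point works.

Otherwise let $v$ be a unit tangent vector along the tangential part of $\nabla f(x)$, chosen arbitrarily if that part vanishes. Geodesics have curvature at most $1/\varrho$ [17]. So the geodesic of length $2\varepsilon$ in direction $v$ ends at a point $x'$ with $\langle v,x'-x\rangle\ge2\varepsilon-2\varepsilon^2/\varrho\ge\varepsilon$. A sample point within $\varepsilon$ of $x'$ has $\langle v,p-x\rangle\ge0$ and $\|p-x\|\le3\varepsilon$. The normal part of $p-x$ has length at most $\|p-x\|^2/2\varrho$ [11, Theorem 4.18]. Hence $g(p)-g(x)\le(1+G_0/2\varrho)\,9\varepsilon^2\le16\varepsilon^2$. ∎

## 3 Large Radii are Redundant

In this section we show that capping all radii at $O(\varepsilon)$ does not change the homotopy type. The following setting covers all three edge rules.

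- $X\subset\mathbb R^d$ is compact with reach at least $\varrho\in(0,\infty]$. Convex sets have infinite reach.
- $D(x,y)=\psi(\|x-y\|)$, where $\psi$ is $C^1$, strictly increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$. Thus $D$ is a metric and $D(x,y)\le\|x-y\|$.
- The squared radius $h:\mathrm{conv}(X)\to\mathbb R$ is $G$-Lipschitz, and $-h$ is $c$-semiconvex.

For a *cap* $R\in(0,\infty]$, put $r(x)=\min\{R,\sqrt{h(x)}\}$ wherever $h\ge0$. Let $\mathcal C(P,h,R)$ be the clique complex on $\{p\in P:h(p)\ge0\}$ with an edge $pq$ whenever $D(p,q)\le r(p)+r(q)$.

For $0<\gamma\le1/4$, call $h$ *$\gamma$-movable* if the following holds. For every cap $R$, every simplex $Q$ of $\mathcal C(X,h,R)$, and every $p\in Q$ with $r(p)=R$, there is a $z\in X$ with
$$\|z-p\|\le R/4,\qquad r(z)\ge3R/4,\qquad D(z,q)\le r(z)+r(q)-\gamma R\quad\text{for all }q\in Q. \tag{1}$$

### 3.1 Moving a Largest Ball

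By Federer [11, Theorem 4.8], the nearest-point map $\pi$ is defined and continuous where $\mathrm{dist}(\cdot,X)<\varrho$. Moreover, for $z=\pi(y)$ and $x\in X$,
$$\langle y-z,\,x-z\rangle\le\|y-z\|\,\|x-z\|^2/2\varrho. \tag{2}$$

**Lemma 3.1.** *Let $y=\sum\lambda_ix_i$ be a convex combination of points of $X$, with variance $V=\sum\lambda_i\|x_i-y\|^2<\varrho^2$. Then $\delta=\mathrm{dist}(y,X)$ is at most each of $\sqrt V$, $V/\varrho$, and $(V+V^2/\varrho^2)/2\varrho$. Also, for all $x\in X$,*
$$(1-\delta/\varrho)\|\pi(y)-x\|^2\le\|y-x\|^2 .$$

*Proof.* Clearly $\delta^2\le V$. Averaging (2) over the $x_i$ gives $\delta\le(V+\delta^2)/2\varrho$, which yields the other two bounds in turn. For the last claim, expand $\|y-x\|^2$ about $\pi(y)$ and apply (2). ∎

For a cap $R$ with $2R$ in the range of $\psi$, define
$$\ell=\psi^{-1}(2R),\qquad\Lambda=\frac{\ell}{2R},\qquad k=\psi'(\ell),\qquad E=\frac{\Lambda G}{2\varrho}+\Big(\frac{\ell}{2\varrho}\Big)^2 .$$
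Given $\Delta>0$, consider two conditions.

- **(M1)** $kJ_d-(1-k)-c\Lambda-E\ge\Delta$.
- **(M2)** $k/2-G/(2\sqrt2R)-E\ge\Delta$.

For the Euclidean metric on a convex set, (M1) reads $J_d-c\ge\Delta$.

**Lemma 3.2.** *Suppose that for each $R>0$ with $R^2\le\max_Xh$, the number $\ell$ is defined and (M1) or (M2) holds. Then $h$ is $\gamma$-movable, where $\gamma$ depends only on $\Delta$.*

*Proof.* Both conditions are invariant under rescaling, so take $R=1$ and $p=0$. Either condition gives $k\ge\Delta$ and $E\le1$. By concavity, $1\le\Lambda\le1/k$. It follows that $\varrho\ge1$ and $G/\varrho\le2$. Also $c\le1$ under (M1), and $G\le2$ under (M2).

All constants in $O(\cdot)$ below depend only on $\Delta$. We will choose a small $\theta\le1/4$ and then a smaller $t>0$.

For $q\in Q$ put $s_q=r(q)\in[0,1]$, $w_q=(1+s_q)/2$, and $\ell_q=\psi^{-1}(1+s_q)$. Then $\|q\|\le\ell_q$. Since $\psi^{-1}$ is convex, $1+s_q\le\ell_q\le w_q\ell$. Call $q$ *tight* if $\|q\|\ge(1-\theta)\ell_q$. Every other $q\in Q$ satisfies
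$$D(p,q)\le1+s_q-\Delta\theta. \tag{3}$$
If no point is tight, take $z=p$. Assume now that some point is tight.

*Choosing a direction.* For tight $q$ let $u_q=q/\|q\|$. Take two tight points $q,q'$ with radii $s,s'$. They are adjacent, so convexity of $\psi^{-1}$ gives
$$\|q-q'\|\le\psi^{-1}(s+s')\le\frac{s+s'}{1+s}\,\ell_q,$$
and symmetrically for $q'$. Since $2(s+s')\le(1+s)(1+s')$,
$$\|u_q-u_{q'}\|^2\le\frac{\|q-q'\|^2}{\|q\|\|q'\|}\le\frac{(s+s')^2}{(1-\theta)^2(1+s)(1+s')}\le\frac{w_qw_{q'}}{(1-\theta)^2}<2 .$$

So the $u_q$ have positive inner products, and the point $v$ of least norm in their convex hull is nonzero. It satisfies $\langle v,u_q\rangle\ge\|v\|^2$ for all tight $q$. By Carathéodory's theorem in the supporting hyperplane, $v=\sum\lambda_ju_j$ is a convex combination of at most $d$ of these vectors, coming from tight points $q_j$.

Put $\bar w=\sum\lambda_jw_j\in[1/2,1]$. As in the proof of Jung's theorem,
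$$1-\|v\|^2=\frac12\sum_{i\ne j}\lambda_i\lambda_j\|u_i-u_j\|^2\le\frac{\bar w^2-\sum\lambda_j^2w_j^2}{2(1-\theta)^2}\le\frac{(1-J_d)\,\bar w^2}{(1-\theta)^2}.$$
Therefore
$$\|v\|^2\ge1-\bar w+J_d\bar w-O(\theta). \tag{4}$$

*The gain in distance.* Let $y=tv$. For small $t$ this is a convex combination of $p$ and the $q_j$, in which $q_j$ has weight $\beta_j=t\lambda_j/\|q_j\|$. Its variance is $V\le\sum\beta_j\|q_j\|^2\le t\ell\bar w$. Let $z=\pi(y)$. By Lemma 3.1,
$$\|z-y\|\le\big(t\ell\bar w+O(t^2)\big)/2\varrho. \tag{5}$$

For tight $q$ we have $\|q\|\ge3/4$, so $\|y-q\|\le\|q\|-t\|v\|^2+O(t^2)$. The last part of Lemma 3.1 then gives
$$\|z-q\|\le\|q\|-t\|v\|^2+t\bar w(\ell/2\varrho)^2+O(t^2).$$
The function $\psi$ lies below its tangent at $\|q\|$, whose slope is in $[k,1]$. So
$$D(z,q)\le1+s_q-tk\|v\|^2+t\bar w(\ell/2\varrho)^2+O(t^2). \tag{6}$$

*The loss in radius.* We claim that $h(y)\ge1-2tA-O(t\theta)$, where
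$$A=1-\bar w+c\Lambda\bar w\ \text{ under (M1)},\qquad A=G\|v\|/2\ \text{ under (M2)}.$$
The second case follows from $h(p)\ge1$ and the Lipschitz bound. In the first case, $h(q_j)\ge s_j^2$ and semiconvexity give
$$h(y)\ge1-\sum\beta_j(1-s_j^2)-cV .$$
Here $\beta_j(1-s_j^2)\le2t\lambda_j(1-w_j)/(1-\theta)$ and $V\le2t\Lambda\bar w$, which proves the claim.

With (5), this gives $r(z)\ge1-t(A+\bar w\Lambda G/2\varrho)-O(t\theta+t^2)$. Combining with (6), every tight $q$ satisfies
$$r(z)+s_q-D(z,q)\ge t\big(k\|v\|^2-A-\bar wE\big)-O(t\theta+t^2). \tag{7}$$

*The gain exceeds the loss.* Under (M1), inequality (4) shows that the bracket in (7) is at least
$$\bar w(kJ_d-c\Lambda-E)-(1-\bar w)(1-k)-O(\theta).$$
Since $1-\bar w\le\bar w$, this is at least $\Delta/2-O(\theta)$.

Under (M2), inequality (4) gives $\|v\|\ge1/\sqrt2-O(\theta)$. The convex function $x\mapsto kx^2-Gx/2$ vanishes at $0$ and is at least $E+\Delta$ at $1/\sqrt2$, so it increases from there on. The bracket is therefore at least $\Delta-O(\theta)$.

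Choose $\theta$, and then $t$, so that the right side of (7) is at least $t\Delta/4$. We have $\|z-p\|=O(t)$ and $r(z)\ge1-O(t)$. So by (3), after decreasing $t$ if necessary, all of (1) holds with $\gamma=t\Delta/4$. ∎

### 3.2 Lowering the Cap

**Lemma 3.3.** *A finite clique complex is contractible if some nonempty clique $Z$ meets every maximal simplex.*

*Proof.* The closed stars of the vertices of $Z$ cover the complex. For nonempty $Z'\subset Z$, the intersection of the corresponding stars is the subcomplex induced on the vertices equal or adjacent to every member of $Z'$. This is a cone with apex any member of $Z'$. By the nerve theorem [3], the complex is homotopy equivalent to a simplex. ∎

**Theorem 3.4.** *Let $h$ be $\gamma$-movable and let $P\subset X$ be finite. Suppose each $z\in X$ has some $z'\in P$ with $\|z'-z\|\le\varepsilon$ and $h(z')\ge h(z)-4\varepsilon^2$. Then the inclusion $\mathcal C(P,h,4\varepsilon/\gamma)\subset\mathcal C(P,h,\infty)$ is a homotopy equivalence.*

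*Proof.* The vertex set does not depend on the cap, and the edge set changes at finitely many caps. Fix such a cap $R>4\varepsilon/\gamma$. Delete the edges that first appear at $R$ one at a time, each with the simplices that contain it. It suffices to show that each deletion preserves the homotopy type.

Let $L$ be the current clique complex and $pq$ the next edge. Since $pq$ is absent at smaller caps, $D(p,q)=r(p)+r(q)$, and some endpoint, say $p$, has $r(p)=R$. Every pair that satisfies the edge inequality strictly is still an edge of $L$.

The link of $pq$ is the clique complex on the common neighbors of $p$ and $q$. Let $Z$ consist of the common neighbors $x$ with $\|x-p\|\le R/2$ and $r(x)>R/2$. Any two of these satisfy the edge inequality strictly, so $Z$ is a clique.

Let $T$ be a maximal simplex of the link, or the empty set if the link is empty. Apply (1) to $Q=T\cup\{p,q\}$ to get $z$, and round $z$ to $z'\in P$. Since $\varepsilon<\gamma R/4\le R/16$,
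$$\|z'-p\|\le R/2,\qquad r(z')\ge r(z)-2\varepsilon>R/2 .$$
Also, for every $x\in Q$,
$$D(z',x)\le r(z')+r(x)-\gamma R+3\varepsilon<r(z')+r(x).$$
The pair $pq$ has equality, so $z'\notin\{p,q\}$. Hence $z'\in Z$, and $z'\in T$ by maximality.

By Lemma 3.3 the link is contractible. Now $L$ is obtained from the smaller complex by attaching the join of $pq$ with the link, along the join of $\partial(pq)$ with the link. Both joins are contractible, so the inclusion is a homotopy equivalence. ∎

## 4 Topological Estimation using Weighted Rips Filtrations

Once the radii are capped, all simplices have diameter $O(\varepsilon)$. On such a simplex, a semiconvex function exceeds its largest vertex value by only $O(\varepsilon^2)$. This is the source of the quadratic error.

### 4.1 Estimates for a General Weight

Keep $X$, $\varrho$ and $D$ from Section 3, and let $g:\mathrm{conv}(X)\to\mathbb R$. For levels $a<a^*\le\infty$ let $h_a=\chi(a-g)$. Here $\chi(0)=0$ and $0<\chi'\le4$ on the range used, and $\chi'\ge1$ at nonnegative arguments. Only (R3) will need a $\chi$ other than the identity.

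Write $\mathcal R_a(P)=\mathcal C(P,h_a,\infty)$ and $X_a=\{x\in X:g(x)\le a\}$. Set all modules to zero for $a\ge a^*$. We assume:

- **(A1)** $g$ is 1-semiconvex and Lipschitz with constant at most $\varrho$, and $a^*-\min_Xg\le\varrho^2$.
- **(A2)** Every edge $pq$ of every $\mathcal R_a(X)$ has $\|p-q\|\le2D(p,q)$.
- **(A3)** Every $h_a$ is $\gamma$-movable.

**Theorem 4.1.** *For each $\varepsilon$-cover $P$ of $(X,g)$,*
$$d_B\big(\mathrm{Dgm}(\mathcal R(P)),\mathrm{Dgm}(g|_X)\big)\le42\,(4\varepsilon/\gamma)^2 .$$
*Moreover $\mathrm{Dgm}(\mathcal R(X))=\mathrm{Dgm}(g|_X)$.*

*Proof.* Let $R=4\varepsilon/\gamma\ge16\varepsilon$ and $B_a=\mathcal C(P,h_a,R)$. By Theorem 3.4, each inclusion $B_a\subset\mathcal R_a(P)$ is a homotopy equivalence. We show that the homology modules of $B_a$ and $X_a$ are $42R^2$-interleaved. If $4R\ge\varrho$, both vanish outside an interval of length $16R^2$ and there is nothing to prove. So assume $4R<\varrho$.

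Let $A\subset X$ be finite with diameter at most $s<\varrho$, and let $y\in\mathrm{conv}(A)$. The variance satisfies $V\le s^2/2$. Semiconvexity gives $g(y)\le\max_Ag+V$. By Lemma 3.1 and (A1), applying $\pi$ adds at most $V$. Hence
$$g(\pi(y))\le\max_Ag+s^2,\qquad\|\pi(y)-x\|\le2s\quad\text{for }x\in A. \tag{8}$$

*The two maps.* By (A2), the simplices of $B_a$ have diameter at most $4R$. Map them linearly to $\mathbb R^d$ and apply $\pi$. By (8) this defines $F:B_a\to X_{a+16R^2}$.

For $x\in X$, let $S(x)$ have barycentric coordinate at $p\in P$ proportional to
$$(2\varepsilon-\|p-x\|)_+\cdot\big(g(x)+2\varepsilon^2-g(p)\big)_+ .$$
The support $N(x)$ is nonempty because $P$ is a cover. If $x\in X_a$, the points of $N(x)$ have radius at least $2\varepsilon$ at level $a+6\varepsilon^2$, so they span a simplex. This defines a continuous map $S:X_a\to B_{a+6\varepsilon^2}$. Neither formula depends on $a$, so both maps commute with inclusions.

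*The two compositions.* The set $N(x)\cup\{x\}$ has diameter at most $4\varepsilon$. Project by $\pi$ the segment from $x$ to the linear image of $S(x)$. By (8), this is a homotopy from the inclusion to $FS$ inside $X_{a+18\varepsilon^2}$.

Next let $y$ lie in a simplex $T$ of $B_a$. By (8), the set $T\cup N(F(y))$ has diameter at most $10R$, and $g\le a+17R^2$ on it. So it spans a simplex of the *uncapped* complex $\mathcal R_{a+42R^2}(P)$. In that complex $SF$ is linearly homotopic to the inclusion. By Theorem 3.4, the two maps already agree on homology in $B_{a+42R^2}$. This proves the interleaving.

*The case $P=X$.* Take any $\varepsilon$-cover $P$, and let $\xi:X\to P$ be a rounding map as in the definition of a cover, equal to the identity on $P$. Put $M=\mathrm{diam}\,X$ and $\eta=2\varepsilon^2+2\varepsilon M$. If $x$ has radius $r$ at level $a$, then $x$ and $\xi(x)$ have radius at least $\min\{r,M\}+\varepsilon$ at level $a+\eta$. So for each simplex $T$ of $\mathcal R_a(X)$, the set $T\cup\xi(T)$ is a simplex of $\mathcal R_{a+\eta}(X)$. By contiguity, the modules of $\mathcal R(X)$ and $\mathcal R(P)$ are $\eta$-interleaved.

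Covers exist for every $\varepsilon>0$. So the modules of $\mathcal R(X)$ and of $g|_X$ are interleaved arbitrarily closely with those of finite complexes, and are therefore q-tame. Both claims now follow from the stability theorem, the second by letting $\varepsilon\to0$. ∎

*Proof of the equality in Theorem 1.1.* Take $\psi$ and $\chi$ to be the identity, and $\varrho=a^*=\infty$. If $c<J_d$, then (M1) holds with $\Delta=J_d-c$, so Lemma 3.2 and Theorem 4.1 apply. If $c=J_d$, apply this to $(1-t)g$ and let $t\to0$. Changing $g$ by at most $\eta$ changes each filtration by an $\eta$-interleaving, so the equality passes to the limit. ∎

### 4.2 Estimates for $d^K_\mu$

*Proof of Theorem 1.2.* Take $\varrho=100\sqrt m$ and $a^*=c_\mu^2$. A level $a<a^*$ can be written $c_\mu^2-2\tau$ with $\tau>0$, and then $a-g=2(f-\tau)<2m$. Lemma 2.1 gives (A1). By Lemmas 2.2 and 3.2 and Theorem 4.1, it remains to check (A2), and to check (M1) or (M2) with an absolute $\Delta$.

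**Rule (R1).** Here $k=\Lambda=1$, and (A2) is trivial. We have $E\le G_0/2\varrho+2m/\varrho^2<0.007$. So the left side of (M1) exceeds $0.5-0.447-0.007>0.04$.

**Rule (R2).** Here $\chi$ is the identity and $\psi(t)=\sqrt{2(1-e^{-t^2/2})}$. With $y=t^2/2$ we have $\psi'(t)^2=e^{-y}\,y/(e^y-1)$. This decreases from $1$, so $\psi$ is concave with $\psi'(0)=1$.

For $R^2\le2m\le2/5$, put $\omega=e^{-\ell^2/2}=1-2R^2\in[1/5,1)$. Then
$$\Lambda^2=\frac{\ln(1/\omega)}{1-\omega}\le1.42^2,\qquad k=\omega\Lambda,\qquad (kR)^2=\tfrac12\omega^2\ln(1/\omega).$$
The first bound gives (A2). We also have $c\le0.179$, $G/\sqrt2\le0.1716$, and
$$E\le1.42\,e^{-1/2}\sqrt m/100+2\cdot1.42^2/10^4<0.0043 .$$

If $\omega\ge0.9$, then $k\ge0.9$. The left side of (M1) is at least $0.45-0.1-0.255-0.0043>0.09$.

If $0.2\le\omega\le0.9$, we use (M2). The function $\omega^2\ln(1/\omega)$ is unimodal, and on this interval it is smallest at $0.2$. So $kR\ge0.1794$. Since $2R\le1.265$, the left side of (M2) is
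$$\frac{kR-G/\sqrt2}{2R}-E\ge\frac{0.0078}{1.265}-0.0043>0.001 .$$

**Rule (R3).** A $D_K$-ball in $\mathbb R^d$ of squared radius $y<2$ is a Euclidean ball of squared radius $\chi(y)=-2\ln(1-y/2)$. So we use this $\chi$ with the Euclidean metric, and (A2) is trivial. We have $0<\chi'\le5/4$ for $y\le2/5$, and $\chi'\ge1$ for $y\ge0$. Thus $G\le\frac54G_0$ and $R^2\le\frac52m$, which give $E<0.01$.

Now $h_a=-2\ln(1+\tau-f)$ and $1+\tau-f\ge4/5$. By Lemma 2.1,
$$\frac12\,\partial_v^2h_a=\frac{\partial_v^2f}{1+\tau-f}+\frac{(\partial_vf)^2}{(1+\tau-f)^2}\le\frac54\cdot0.179+\frac1{16e}<\frac14 .$$
So we may take $c=1/4$, and (M1) holds with $\Delta=0.2$.

Finally, suppose $X$ is convex. Moving a point straight to its projection on $X$ does not increase its distance to any point of $X$, so it does not increase $g$. This deformation retracts each sublevel set in $\mathbb R^d$ onto $X_a$, which proves the last claim. ∎

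Theorem 1.2 applies when the data supply both the vertices and the weights.

**Corollary 4.2.** *Let $\mu$ and $X$ be as in Theorem 1.2, with any required inequalities involving $m_\mu$ strict. Suppose that for some $b,j>0$, every ball of small radius $r$ centered on $X$ has mass at least $br^j$. Let $P$ consist of $n$ independent samples from $\mu$, with empirical measure $\mu_P$. Then, in probability,*
$$d_B\Big(\mathrm{Dgm}\big(\mathcal R(P,(d^K_{\mu_P})^2)\big),\ \mathrm{Dgm}\big((d^K_\mu)^2|_X\big)\Big)=O\Big(n^{-1/2}+\big(\tfrac{\log n}{n}\big)^{2/j}\Big).$$

*Proof.* A maximal $r$-separated subset of $X$ has $O(r^{-j})$ points. The $r$-ball about each of them misses $P$ with probability at most $e^{-nbr^j}$. So the Hausdorff distance from $P$ to $X$ is $O((\log n/n)^{1/j})$ in probability.

Also $\mathbb E\,D_K(\mu,\mu_P)^2\le1/n$. By Cauchy–Schwarz in the reproducing kernel Hilbert space, replacing $\mu$ by $\mu_P$ changes $f$, $m_\mu$ and $c_\mu^2$ by at most $2D_K(\mu,\mu_P)$. Apply Theorem 1.2 to $\mu_P$, and then the stability theorem. ∎

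So for $j\le3$, the error due to the Rips construction is of lower order than the $n^{-1/2}$ error of the density estimate itself.

## 5 Sharpness Properties

### 5.1 The Semiconvexity Threshold

The next lemma completes the proof of Theorem 1.1.

**Lemma 5.1.** *Let $X$ be the unit ball and $g(x)=c(1-\|x\|^2)$, with $c>J_d$. Then $\mathrm{Dgm}(\mathcal R(X,g))\ne\mathrm{Dgm}(g)$ under (R1).*

*Proof.* The only finite point of $\mathrm{Dgm}(g)$ is $(0,c)$. At level $a$, points of the unit sphere have radius $\sqrt a$.

For small $a_0>0$, the linear image of $\mathcal R_{a_0}(X,g)$ avoids the origin. Let $\zeta$ be the fundamental cycle of a fine triangulation of the sphere, using reduced homology if $d=1$. Then $\zeta$ is present at level $a_0/2$, and it is not a boundary at level $a_0$.

Inscribe a regular simplex in the sphere. Its edges have length $2\sqrt{J_d}>\sqrt2$. Its vertices sum to zero, so every point $x$ of the sphere is within $\sqrt2$ of some vertex $\xi(x)$. If the triangulation is fine enough, $T\cup\xi(T)$ has diameter at most $2\sqrt{J_d}$ for each of its simplices $T$. So at level $J_d$, the cycle $\zeta$ is homologous to a cycle in a single simplex, and is a boundary.

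The Rips diagram therefore has an off-diagonal point with death at most $J_d<c$. ∎

### 5.2 The Peak and the Rate

**Lemma 5.2.** *For every $m>1/4$ there is a measure $\mu$ on an interval $X$, with $m_\mu\le m$, for which the equality in Theorem 1.2 fails under (R2).*

*Proof.* Any two points have $D_K<\sqrt2$. So the vertices present at level $a$ are pairwise adjacent at level $a+1/2$. The map on $H_0$ between these levels thus has rank at most one.

Choose $1/4<\beta<\min\{m,1/2\}$, and place atoms of masses $\beta,\beta,\frac12-\beta,\frac12-\beta$ far apart. As their separation grows, $m_\mu\to\beta$, and two degree-zero points of $\mathrm{Dgm}(g)$ approach $(c_\mu^2-2\beta,\,c_\mu^2)$. Their bars eventually share an interval of length greater than $1/2$. The rank bound forbids this in the Rips diagram. ∎

We do not know the exact constant between $1/5$ and $1/4$ for (R2), or whether (R3) needs any bound on the peak.

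The order $\varepsilon^2$ cannot be improved. Let $X$ be an interval, and suppose $f$ has a unique global maximum, which is nondegenerate and interior. An $\varepsilon$-dense sample can avoid the open $\varepsilon$-interval about this point. Under each rule, the first vertex then appears $\Omega(\varepsilon^2)$ too late.

### 5.3 Comparing to the Distance to a Measure

Let $\mu$ have mass $1/2$ at each of $\pm1$, and use mass parameter $1/2$. On $X=[-1,1]$, the squared distance to the measure is $g(x)=(1-|x|)^2$. Its two sublevel components merge at level $1$. Under (R1), however, the path $-1,-\frac12,\frac12,1$ is already present at level $1/2$. So the diagrams differ even when every point of $X$ is a vertex.

The squares of both robust distances are semiconcave, and their reconstruction theories rest on that property [8, 19]. The distance to a measure can have a concave crease, and Rips edges jump across it. The squared kernel distance is also semiconvex, with a constant below $J_d$ in every dimension, and this makes its filtration exact.
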